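# Expectation Propagation Lower Bounds the Marginal Likelihood of Attractive Latent Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation propagation (EP) returns an estimate $Z_{\rm EP}$ of the marginal likelihood $Z$ of a latent Gaussian model. It has been an open question whether this estimate is a lower bound on some natural class of models, as the Bethe approximation is for attractive binary models. We prove that $Z_{\rm EP}\le Z$ whenever the prior precision has nonpositive off-diagonal entries and the log-likelihoods are concave with third derivatives of a common sign. There is no condition on the dimension, the coupling strength or the amount of data. The result covers Poisson models with Markov random field priors, stochastic volatility, and orthant probabilities of attractive Gaussian vectors. We show that neither class can be enlarged. In particular, the bound holds for the probit link with equal labels and can fail for the logistic link. We also prove analogous bounds for centered Gaussian rectangles and zero-field Ising ferromagnets.

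## 1 Introduction

Latent Gaussian models combine a Gaussian prior $p_0$ on $u\in\mathbb R^n$ with likelihood factors $t_i(u_i)$, called sites. They are used in classification, spatial statistics and time series analysis (Kuss & Rasmussen, 2005; Rue et al., 2009). Selecting a model or fitting its hyperparameters requires the marginal likelihood $Z=\int p_0\prod_i t_i$, which is rarely available in closed form. Variational inference replaces $\log Z$ by the evidence lower bound (ELBO). Expectation propagation (Minka, 2001) replaces it by a number $\log Z_{\rm EP}$ obtained from local moment matching.

EP is often the more accurate of the two (Kuss & Rasmussen, 2005; Nickisch & Rasmussen, 2008). However, it is derived from a saddle point problem and comes with no bound on $Z$ (Seeger & Nickisch, 2011). A large value of $Z_{\rm EP}$ may therefore reflect a good model or a large error. For belief propagation the corresponding issue is understood on attractive models: Ruozzi (2012), settling a conjecture of Sudderth et al. (2007), proved that the Bethe approximation is a lower bound. Whether EP has a similar property was asked by Paquet et al. (2014). We answer this question with three results.

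**A lower bound for attractive models with aligned skewness.** In Section 2 we prove
$$\mathrm{ELBO}(q)\le\log Z_{\rm EP}\le\log Z$$
at every EP fixed point $q$, provided that the prior is attractive and the log-likelihoods are concave with third derivatives of one sign. The inequality follows from a variational bound that holds for every Gaussian $q$, so it can also be used when EP has not converged. Section 3 lists models to which it applies.

**Exact converses.** In Section 4 we show that the attractive priors are precisely those for which the bound holds with all such likelihoods. Likewise, a family of log-concave likelihoods gives the bound under all attractive priors if and only if it satisfies the sign condition.

**Symmetric models.** In Section 5 we treat two cases with no skewness: centered rectangle probabilities and zero-field ferromagnets.

## 2 A Lower Bound on the Marginal Likelihood

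Let $p_0=N(m,K)$ with $K\succ0$. Each site $t_i$ is log-concave and positive on an interval with nonempty interior, so $0<Z<\infty$.

EP replaces $t_i$ by $\tilde t_i(x)=\exp(\nu_ix-\tau_ix^2/2)$. Write $Z_q=\int p_0\prod_i\tilde t_i$ and $q=p_0\prod_i\tilde t_i/Z_q$, and let $q_i=N(\mu_i,v_i)$ be the marginals of $q$. The *cavity* is proportional to $q_i/\tilde t_i$, and the *tilted density* is $\hat p_i\propto t_iq_i/\tilde t_i$. At a *fixed point*, $q$ and all cavities are proper Gaussians, and each $\hat p_i$ has mean $\mu_i$ and variance $v_i$. The EP estimate is
$$Z_{\rm EP}=Z_q\prod_i\mathbb E_{q_i}[t_i/\tilde t_i].$$
Since $Z=Z_q\,\mathbb E_q\prod_i(t_i/\tilde t_i)$, we have the standard identity
$$\frac{Z}{Z_{\rm EP}}=\mathbb E_q\prod_i\frac{\hat p_i(u_i)}{q_i(u_i)}.\tag{1}$$

For an arbitrary nondegenerate Gaussian $q$, define
$$\Lambda_i(q_i)=\inf_Q\ \log\mathbb E_{q_i}\big[t_ie^{Q}\big],\qquad \mathcal L(q)=\sum_i\Lambda_i(q_i)-\mathrm{KL}(q\|p_0).\tag{2}$$
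The infimum runs over polynomials $Q$ of degree at most two with $\mathbb E_{q_i}Q=0$ and $Q''<1/v_i$. This is a convex problem in two variables. The functional $-\mathcal L$ is a form of the expectation consistent free energy of Opper & Winther (2005). Replacing $\Lambda_i$ by $\mathbb E_{q_i}\log t_i$ gives $\mathrm{ELBO}(q)$.

We call the prior *attractive* if $(K^{-1})_{ij}\le0$ for all $i\ne j$. A site $t=e^U$ belongs to $\mathcal C_+$ if, for some $a\in[-\infty,\infty)$,

- $t$ vanishes on $(-\infty,a)$, and
- on $(a,\infty)$ the function $U$ is finite and differentiable, with $U'$ nonincreasing and convex.

For smooth positive sites this means $U''\le0\le U'''$. A site belongs to $\mathcal C_-$ if $x\mapsto t(-x)$ belongs to $\mathcal C_+$.

**Theorem 1.** *Suppose there are signs $\sigma_i\in\{+,-\}$ such that $t_i\in\mathcal C_{\sigma_i}$ for all $i$ and $\sigma_i\sigma_j(K^{-1})_{ij}\le0$ for all $i\ne j$. Let $\bar\mu$ be the exact posterior mean. Then every nondegenerate Gaussian $q$, with mean $\mu$, satisfies*
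$$\mathrm{ELBO}(q)\ \le\ \mathcal L(q)\ \le\ \log Z-\tfrac12(\mu-\bar\mu)^\top K^{-1}(\mu-\bar\mu).$$
*At every EP fixed point $\mathcal L(q)=\log Z_{\rm EP}$, and hence $Z_{\rm EP}\le Z$.*

**Remark 1.** The conclusion extends to power EP (Minka, 2004) with exponent $\alpha\in(0,1]$. At a fixed point its log-evidence is (2) with $\Lambda_i$ replaced by $\alpha^{-1}\inf_Q\log\mathbb E_{q_i}[t_i^\alpha e^Q]$. Substituting $\alpha Q$ for $Q$ and applying Jensen's inequality shows that this is at most $\Lambda_i$.

**Comparison with earlier work.** Opper et al. (2013) expand (1) in cumulants of the tilted densities. The leading term is $\frac16\sum_{i<j}s_is_j\rho_{ij}^3$, where $s_i$ is the skewness of $\hat p_i$ and $\rho_{ij}$ is a correlation of $q$. This term is nonnegative under our hypotheses. Later terms have no fixed sign, however, so the expansion does not decide the question at strong coupling. Dehaene & Barthelmé (2015; 2018) control the error of EP's posterior approximation as the amount of data grows. Theorem 1 is one-sided and holds at every sample size.

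The bounds of Ruozzi (2012; 2017) concern the Bethe approximation, which enforces agreement of entire marginals and allows arbitrary sites. EP enforces agreement of only two moments. Theorem 2 below shows that attractiveness alone is then insufficient.

**When the bound is attained.** By (1), $Z_{\rm EP}=Z$ if $K$ is diagonal or if at most one site is non-Gaussian. The Gaussian ELBO is generally not exact in either case, and it equals $-\infty$ once a site vanishes on a half-line.

*Proof sketch of Theorem 1.* We switch the sites on gradually, using $t_i^\theta$ for $\theta\in[0,1]$. We do this in the coupled model and in a model with independent coordinates. In both, coordinatewise Gaussian factors hold the means and variances fixed. Interpolation at fixed moments goes back to Plefka (1982) and was used by Opper & Winther (2005) to derive their approximation.

The derivative of the gap between the two models is $\sum_i(\mathbb E_{p_i}-\mathbb E_{r_i})\log t_i$, where $p_i$ and $r_i$ are their marginals. In an attractive model with sites in $\mathcal C_+$, the conditional mean of one coordinate is a convex function of any other. This is a one-sided analogue of the inequality of Griffiths et al. (1970), and it implies that $\log(p_i/r_i)$ has a convex derivative. A sign-change argument in the style of Karlin & Novikoff (1963) then shows that each term of the derivative is nonnegative.

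The prescribed variances need not be attainable along the path. We handle this with a log-determinant barrier, whose effect on the comparison has the favorable sign. Appendix A contains the full proof.

## 3 Applications

Attractive priors include conditional autoregressions with nonnegative weights, regularized graph Laplacian priors, Brownian and Ornstein–Uhlenbeck processes, and AR(1) sequences with a nonnegative coefficient. Marginalizing coordinates or adding independent noise preserves attractiveness, because Schur complements of M-matrices are M-matrices. The prior mean is unrestricted and may depend on covariates.

**Example 1 (Counts and survival times).** A Poisson observation with log link has $\log t(x)=yx-Ee^x$ up to a constant, where $E>0$ is the exposure. This site is in $\mathcal C_-$ for every $y$. A possibly censored observation in a proportional hazards model with a given baseline has the same form. EP therefore gives a lower bound for every data set in these models under an attractive prior.

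**Example 2 (Stochastic volatility).** If $y\sim N(0,e^x)$, then $\log t(x)=-x/2-y^2e^{-x}/2$ up to a constant, so $t\in\mathcal C_+$. Theorem 1 applies with the usual positively correlated AR(1) prior. The same holds for exponential and gamma observations whose log-mean is $x$.

**Example 3 (Orthants and probit classification).** The step $\mathbb 1\{x>a\}$ is in $\mathcal C_+$. For attractive Gaussian vectors, the EP integration method of Cunningham et al. (2011) thus never overestimates $\mathbb P(u_i>a_i\ \forall i)$. The probit site $\Phi$ is also in $\mathcal C_+$, since $\Phi'/\Phi$ is decreasing and convex (Sampford, 1953). Probit classification with labels $y_i\in\{\pm1\}$ is covered when $y_iy_j(K^{-1})_{ij}\le0$ for all $i\ne j$.

## 4 Both Hypotheses Are Necessary

Say that a model is *conservative* if $Z_{\rm EP}\le Z$ at all its fixed points.

**Theorem 2.**

1. *Fix a Gaussian prior. All models with this prior and sites in $\mathcal C_+$ are conservative if and only if the prior is attractive.*
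2. *Fix a family $\mathcal T$ of log-concave sites. All models with an attractive prior and sites in $\mathcal T$ are conservative if and only if $\mathcal T\subseteq\mathcal C_+$ or $\mathcal T\subseteq\mathcal C_-$.*
3. *There is a zero-mean probit classification model with two positively correlated inputs and opposite labels that is not conservative.*

The log of the logistic function has a third derivative that changes sign. Part 2 therefore separates the logistic and probit links, even when all labels agree. Part 3 rules out a lower bound for general Gaussian process classification. Independent copies of that example make $Z_{\rm EP}/Z$ exponentially large in $n$. The proof is in Appendix B.

## 5 Symmetric Models

A nontrivial symmetric interval constraint lies in neither $\mathcal C_+$ nor $\mathcal C_-$. A bound is still available if the prior mean is zero.

**Theorem 3.**

1. *Let $u\sim N(0,K)$ be attractive, possibly after changing the signs of some coordinates. Let $t_i(x)=\mathbb 1\{|x|\le a_i\}$ with $0<a_i<\infty$. Every EP fixed point satisfies $Z_{\rm EP}\le\mathbb P(|u_i|\le a_i\ \forall i)$.*
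2. *Let $J$ be symmetric and entrywise nonnegative, with zero diagonal. Then*
$$\log\sum_{x\in\{\pm1\}^n}e^{x^\top Jx/2}\ \ge\ n\log2+\max_R\Big\{\tfrac12\operatorname{tr}(JR)+\tfrac12\log\det R\Big\},$$
*where $R$ ranges over positive definite matrices with unit diagonal.*

The right side of part 2 is the factorized expectation consistent approximation of Opper & Winther (2005) at zero magnetization. Both parts are proved in Appendix C.

## 6 Future Work

Theorem 2 characterizes classes of models, and individual models outside these classes may still be conservative. We do not know whether the bound holds for zero-mean probit models with equal labels and a kernel that is only entrywise positive. The same question is open for zero-mean attractive logistic models with equal labels, and for ferromagnets in a nonnegative field. A computable upper bound on $Z/Z_{\rm EP}$ of comparable accuracy would turn Theorem 1 into a two-sided certificate.

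## References

Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

Cunningham, J. P., Hennig, P., and Lacoste-Julien, S. Gaussian probabilities and expectation propagation. arXiv:1111.6832, 2011.

Dehaene, G. and Barthelmé, S. Bounding errors of expectation-propagation. *NeurIPS*, 2015.

Dehaene, G. and Barthelmé, S. Expectation propagation in the large data limit. *J. R. Stat. Soc. B*, 80, 2018.

Ellis, R. S., Monroe, J. L., and Newman, C. M. The GHS and other correlation inequalities for a class of even ferromagnets. *Comm. Math. Phys.*, 46, 1976.

Griffiths, R. B., Hurst, C. A., and Sherman, S. Concavity of magnetization of an Ising ferromagnet in a positive external field. *J. Math. Phys.*, 11, 1970.

Karlin, S. and Novikoff, A. Generalized convex inequalities. *Pacific J. Math.*, 13, 1963.

Kuss, M. and Rasmussen, C. E. Assessing approximate inference for binary Gaussian process classification. *JMLR*, 6, 2005.

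Minka, T. Expectation propagation for approximate Bayesian inference. *UAI*, 2001.

Minka, T. Power EP. Technical report, Microsoft Research, 2004.

Nickisch, H. and Rasmussen, C. E. Approximations for binary Gaussian process classification. *JMLR*, 9, 2008.

Opper, M. and Winther, O. Expectation consistent approximate inference. *JMLR*, 6, 2005.

Opper, M., Paquet, U., and Winther, O. Perturbative corrections for approximate inference in Gaussian latent variable models. *JMLR*, 14, 2013.

Paquet, U., Weller, A., Winther, O., and Ruozzi, N. Note on marginal likelihood lower bounds with expectation propagation. *NIPS Workshop on Advances in Variational Inference*, 2014. (Cited from memory; title paraphrased.)

Plefka, T. Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. *J. Phys. A*, 15, 1982.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

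Rue, H., Martino, S., and Chopin, N. Approximate Bayesian inference for latent Gaussian models by using integrated nested Laplace approximations. *J. R. Stat. Soc. B*, 71, 2009.

Ruozzi, N. The Bethe partition function of log-supermodular graphical models. *NeurIPS*, 2012.

Ruozzi, N. A lower bound on the partition function of attractive graphical models in the continuous case. *AISTATS*, 2017.

Sampford, M. R. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 24, 1953.

Seeger, M. and Nickisch, H. Fast convergent algorithms for expectation propagation approximate Bayesian inference. *AISTATS*, 2011.

Sudderth, E., Wainwright, M., and Willsky, A. Loop series and Bethe variational bounds in attractive graphical models. *NeurIPS*, 2007.

## A Proof of Theorem 1

We use the following notation.

- A function $U:\mathbb R\to\mathbb R$ is *regular* if $U'$ is nonincreasing, convex and Lipschitz. Nonnegative multiples of regular functions are regular.
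- $J$ is a symmetric, entrywise nonnegative matrix with zero diagonal.
- For $\omega\in\mathbb R^n$, let $\Omega=\operatorname{diag}(\omega)$, and let $\mathcal D_J=\{(b,\omega)\in\mathbb R^{2n}:\Omega-J\succ0\}$. On this set every $\omega_i$ is positive.
- For $U=(U_1,\dots,U_n)$, let
$$\Psi_{J,U}(b,\omega)=\log\int\exp\Big(\tfrac12z^\top Jz+b^\top z-\tfrac12\sum_i\omega_i(z_i^2-1)+\sum_iU_i(z_i)\Big)dz,$$
and let $G(J,U)=\inf_{\mathcal D_J}\Psi_{J,U}$.

We repeatedly use the Gibbs inequality $\log\int e^F\ge\mathbb E_\pi F+h(\pi)$, where $\pi$ is any density and $h$ is differential entropy. The core of the proof is the following inequality.

**Proposition 1.** *If $U_1,\dots,U_n$ are regular, then*
$$G(J,U)-G(J,0)\ \ge\ G(0,U)-G(0,0).$$

It rests on two lemmas, proved in Section A.2. The first describes the marginals of an attractive model.

**Lemma 1.** *Let $A\succ0$ have nonpositive off-diagonal entries, let the $U_j$ be regular, and let $p(z)\propto\exp(-\frac12z^\top Az+b^\top z+\sum_jU_j(z_j))$. Write its $i$-th marginal as $e^{U_i+W}$. Then $W'$ is convex, and $W(x)+x^2/(2(A^{-1})_{ii})$ is concave.*

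The second converts this information into an inequality between expectations.

**Lemma 2.** *Let $p,r$ be positive $C^1$ densities on $\mathbb R$ with equal means, both bounded by a multiple of a Gaussian density. Let $\ell=\log(p/r)$. Suppose that either*

*(a) $\ell'$ is convex and $\operatorname{Var}_p\le\operatorname{Var}_r$, or*

*(b) $\ell$ is concave.*

*Then $\mathbb E_pU\ge\mathbb E_rU$ for every regular $U$.*

*Proof of Proposition 1.*

**Step 1: Adding a barrier.** For $\delta\in(0,1/2)$ and $\theta\in[0,1]$, define
$$F(\theta,b,\omega)=\Psi_{J,\theta U}(b,\omega)-\tfrac\delta2\log\det(\Omega-J),\qquad g_J(\theta)=\inf_{\mathcal D_J}F(\theta,\cdot).$$
Apply the Gibbs inequality with $\pi=N(w,I/4)$, where $w_i=\pm1/2$ has the sign of $b_i$. This gives
$$\Psi_{J,\theta U}(b,\omega)\ge\tfrac12\|b\|_1+\tfrac14\|\omega\|_1-C\quad\text{on }\mathcal D_J,\tag{3}$$
with $C$ independent of $\theta,b,\omega$. Since $\log\det(\Omega-J)\le\operatorname{tr}(\Omega-J)=\|\omega\|_1$, it follows that
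$$F\ge(1-2\delta)\Psi_{J,\theta U}-2\delta C.\tag{4}$$
By (3) and (4), $F(\theta,\cdot)$ tends to infinity as $(b,\omega)\to\infty$. By (3) and the barrier, it also does so at the boundary of $\mathcal D_J$. It therefore has an interior minimizer. Moreover, (4) and the pointwise convergence $F\to\Psi_{J,\theta U}$ imply
$$\lim_{\delta\to0}g_J(\theta)=G(J,\theta U).\tag{5}$$

**Step 2: Differentiating along the path.** Let $(b,\omega)$ be a minimizer at $\theta$, and put $A=\Omega-J$. Let $p^\theta$ be the density proportional to the integrand of $\Psi_{J,\theta U}(b,\omega)$. The stationarity conditions are
$$\mathbb E_{p^\theta}z_i=0,\qquad\mathbb E_{p^\theta}z_i^2=1-\delta(A^{-1})_{ii}.\tag{6}$$
The function $F$ is jointly convex on $[0,1]\times\mathcal D_J$. At the minimizer, its gradient in $(b,\omega)$ vanishes and its derivative in $\theta$ is $S_J(\theta)=\sum_i\mathbb E_{p^\theta}U_i(z_i)$. Hence
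$$g_J(\theta')\ge g_J(\theta)+(\theta'-\theta)S_J(\theta)\quad\text{for all }\theta,\theta'\in[0,1].$$
Thus $S_J$ is nondecreasing, and $g_J(1)-g_J(0)$ lies between its lower and upper Riemann sums. We obtain
$$g_J(1)-g_J(0)=\int_0^1S_J(\theta)\,d\theta.\tag{7}$$

**Step 3: Comparing with independent coordinates.** Steps 1 and 2 also apply with $J=0$. Denote that minimizer by $(b^0,\omega^0)$. The corresponding density is a product of factors
$$r_i(x)\propto\exp\big(\theta U_i(x)+b_i^0x-\omega_i^0x^2/2\big),$$
each with mean zero and variance $1-\delta/\omega_i^0$.

Write the $i$-th marginal of $p^\theta$ as $p_i=e^{\theta U_i+W}$. Then
$$\ell(x):=\log\frac{p_i(x)}{r_i(x)}=W(x)-b_i^0x+\tfrac12\omega_i^0x^2+\text{const}.$$
By Lemma 1, $\ell'$ is convex. Both densities are strongly log-concave, so they have Gaussian tails. There are two cases.

- If $(A^{-1})_{ii}\ge1/\omega_i^0$, then (6) gives $\operatorname{Var}_{p_i}\le\operatorname{Var}_{r_i}$, and Lemma 2(a) applies.
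- If $(A^{-1})_{ii}<1/\omega_i^0$, then the second claim of Lemma 1 shows that $\ell$ is concave, and Lemma 2(b) applies.

In both cases $\mathbb E_{p_i}U_i\ge\mathbb E_{r_i}U_i$. Summing over $i$ gives $S_J(\theta)\ge S_0(\theta)$. By (7), $g_J(1)-g_J(0)\ge g_0(1)-g_0(0)$. Letting $\delta\to0$ and using (5) finishes the proof. ∎

### A.1 From Proposition 1 to Theorem 1

Replace $u_i$ by $z_i=\sigma_i(u_i-\mu_i)/\sqrt{v_i}$. All quantities in the theorem are unchanged. We may therefore assume that the prior is attractive, that all sites $t_i=e^{U_i}$ lie in $\mathcal C_+$, and that $q=N(0,R)$ with $R_{ii}=1$.

**Step 1: Regular sites.** Suppose that all $U_i$ are regular. Write $K^{-1}=\Omega-J$, so that for some $b$ and $c$,
$$\log p_0(z)=\tfrac12z^\top Jz+b^\top z-\tfrac12\sum_i\omega_i(z_i^2-1)+c.$$
Then $\log Z=c+\Psi_{J,U}(b,\omega)\ge c+G(J,U)$. The Gibbs inequality with $\pi=q$ gives
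$$G(J,0)\ge\tfrac12\operatorname{tr}(JR)+h(q)=-\mathrm{KL}(q\|p_0)-c.$$
The polynomials admitted in (2) are exactly $Q(x)=\beta x-\frac12(\gamma-1)(x^2-1)$ with $\beta\in\mathbb R$ and $\gamma>0$. The standard normal density is $(2\pi e)^{-1/2}e^{-(x^2-1)/2}$. Hence
$$G(0,U)=\tfrac n2\log(2\pi e)+\sum_i\Lambda_i(q_i),\qquad G(0,0)=\tfrac n2\log(2\pi e).$$
Proposition 1 now yields
$$\log Z\ge c+G(J,0)+\sum_i\Lambda_i(q_i)\ge\mathcal L(q).$$

**Step 2: General sites.** Let $e^U\in\mathcal C_+$ have left endpoint $a$, and choose $a_k>a$ decreasing to $a$. Let $U^k$ equal $U$ on $[a_k,\infty)$. Continue it to the left by its second-order Taylor polynomial at $a_k$, using the right derivative of $U'$. If $a$ is finite, also subtract $k(a-x)_+^2$.

Each $U^k$ is regular. A tangent line of the convex function $U'$ lies below $U'$, so integrating leftward from $a_k$ gives $U^k\ge U$ almost everywhere. The $U^k$ are concave and agree near $a_1+1$, so they lie below a common affine function. Finally, $e^{U^k}\to e^U$ except possibly at $a$.

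Make this replacement at every site. The marginal likelihoods converge to $Z$ by dominated convergence, and the replacement can only increase each $\Lambda_i$. Thus $\log Z\ge\mathcal L(q)$ for all sites in $\mathcal C_+$.

**Step 3: The quadratic term.** For $w\in\mathbb R^n$, the sites $t_i(x)e^{w_ix}$ remain in $\mathcal C_+$. This change adds $w_i\mu_i$ to $\Lambda_i$, because $w_i(x-\mu_i)$ can be absorbed into $Q$.

A density proportional to $N(m,K)$ times a log-concave function has covariance at most $K$ (Brascamp & Lieb, 1976). The change therefore adds at most $w^\top\bar\mu+\frac12w^\top Kw$ to $\log Z$. By Step 2,
$$\mathcal L(q)+w^\top\mu\le\log Z+w^\top\bar\mu+\tfrac12w^\top Kw.$$
Taking $w=K^{-1}(\mu-\bar\mu)$ gives the stated upper bound on $\mathcal L(q)$.

**Step 4: The ELBO and fixed points.** Jensen's inequality gives $\log\mathbb E_{q_i}[t_ie^Q]\ge\mathbb E_{q_i}\log t_i$, so $\mathcal L(q)\ge\mathrm{ELBO}(q)$.

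At a fixed point, the polynomial $Q=\mathbb E_{q_i}\log\tilde t_i-\log\tilde t_i$ is admissible because the cavity is proper. Moment matching says that it is a stationary point of the convex problem in (2). Therefore
$$\Lambda_i(q_i)=\log\mathbb E_{q_i}[t_i/\tilde t_i]+\mathbb E_{q_i}\log\tilde t_i.$$
Since $\mathrm{KL}(q\|p_0)=\sum_i\mathbb E_{q_i}\log\tilde t_i-\log Z_q$, we get $\mathcal L(q)=\log Z_{\rm EP}$. ∎

### A.2 Proofs of the Auxiliary Lemmas

**Proof of Lemma 1.** We first show that $b\mapsto\mathbb E_pz_j$ is convex for each $j$. Consider the Langevin diffusion
$$dX_s=\big(b-AX_s+U'(X_s)\big)ds+\sqrt2\,dB_s,\qquad X_0=0,$$
where $U'(x)=(U_j'(x_j))_j$. One Euler step of size $\eta$ has coordinates
$$T_j(x,b)=(1-\eta A_{jj})x_j+\eta U_j'(x_j)-\eta\sum_{k\ne j}A_{jk}x_k+\eta b_j+\sqrt{2\eta}\,\xi_j,$$
with standard normal noise $\xi$. Each $T_j$ is convex in $(x,b)$. If $\eta(A_{jj}+\operatorname{Lip}U_j')\le1$, it is also nondecreasing in every $x_k$. By induction, for fixed noise, every coordinate of every Euler iterate is convex in $b$.

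The drift is globally Lipschitz, so the Euler scheme converges in mean, and $\mathbb E(X_s)_j$ is convex in $b$. The diffusion has invariant density $p$. Since the $U_j$ are concave, two solutions driven by the same Brownian motion approach each other at exponential rate $\lambda_{\min}(A)$. Thus $\mathbb EX_s\to\mathbb E_pz$ as $s\to\infty$, which proves the claim.

Given $z_i=x$, the other coordinates follow a density of the same form, with linear coefficients $b_j-A_{ij}x$. Hence $\mathbb E[z_j\mid z_i=x]$ is convex in $x$. Differentiating under the integral gives
$$W'(x)=b_i-A_{ii}x+\sum_{j\ne i}(-A_{ij})\,\mathbb E[z_j\mid z_i=x],$$
which is convex because $-A_{ij}\ge0$.

For the second claim, the Cauchy–Schwarz inequality gives $z_i^2\le(A^{-1})_{ii}\,z^\top Az$. The function
$$-\tfrac12z^\top Az+\frac{z_i^2}{2(A^{-1})_{ii}}+b^\top z+\sum_{j\ne i}U_j(z_j)$$
is therefore concave. Integrating out variables preserves log-concavity (Prékopa, 1973), and the claim follows. ∎

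**Proof of Lemma 2.** Let $H(x)=\int_{-\infty}^x(x-y)(p-r)(y)\,dy$, so that $H''=p-r$. The two densities have equal masses and means, so $H$ and $H'$ decay at a Gaussian rate at both ends. Integrating by parts twice gives
$$\mathbb E_pU-\mathbb E_rU=\int U''H,\qquad\int H=\tfrac12(\operatorname{Var}_p-\operatorname{Var}_r).\tag{8}$$
Here $U''$ is the right derivative of $U'$, which is nonpositive and nondecreasing. Note that $H''$ and $\ell$ have the same sign everywhere.

*Case (b).* Suppose that $H$ is positive somewhere. By the mean value theorem and the decay at infinity, $H'$ takes the signs $+,-$ from left to right. Then $H''$ takes the signs $+,-,+$. A concave $\ell$ cannot do this. So $H\le0$, and the first integral in (8) is nonnegative.

*Case (a).* Suppose that $H(x)>0>H(y)$ for some $x<y$. The same reasoning shows that $H'$ takes the signs $+,-,+$, and that $\ell$ takes the signs $+,-,+,-$. Then $\ell'$ takes the signs $-,+,-$, which contradicts its convexity.

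If $H\le0$ everywhere, we are done by (8). Otherwise, since $\int H\le0$, the function $H$ takes both signs. By the previous paragraph there is a finite $x_0$ with $H\le0$ to its left and $H\ge0$ to its right. Then $(U''-U''(x_0))H\ge0$, so
$$\int U''H\ge U''(x_0)\int H\ge0.\qquad∎$$

## B Proof of Theorem 2

The "if" directions follow from Theorem 1. Below, $\mathrm{He}_l$ denotes the $l$-th probabilists' Hermite polynomial and $\xi$ is standard normal.

**Step 1: A prior that is not attractive.** Suppose that $(K^{-1})_{12}>0$. Let $\tilde t_i(x)=e^{-x^2/2}$ for $i\le2$ and $\tilde t_i(x)=e^{-Lx^2/2}$ for $i\ge3$. As $L\to\infty$, the off-diagonal precision of $(u_1,u_2)$ under $q$ tends to $(K^{-1})_{12}$. Fix $L$ so that their correlation $\rho$ is negative. Let $z_1,z_2$ be these coordinates standardized under $q$.

By the implicit function theorem, for small $\epsilon$ there is a quadratic polynomial $Q_\epsilon$, smooth in $\epsilon$ and with $Q_0=0$, such that $f_\epsilon(x)=\exp(\epsilon x|x|+Q_\epsilon(x))$ satisfies
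$$\mathbb Ef_\epsilon(\xi)=1,\qquad\mathbb E\,\xi f_\epsilon(\xi)=0,\qquad\mathbb E\,\xi^2f_\epsilon(\xi)=1.$$
The relevant Jacobian is the Gram matrix of $1,\xi,\xi^2$, which is invertible.

Set $t_i=\tilde t_i\,f_\epsilon(z_i)$ for $i\le2$ and $t_i=\tilde t_i$ otherwise. For small $\epsilon>0$ these sites lie in $\mathcal C_+$, because $x|x|$ has a convex Lipschitz derivative and $\log\tilde t_i$ is strongly concave. By construction, $(\tilde t_i)$ is a fixed point.

As $\epsilon\to0$, the function $(f_\epsilon-1)/\epsilon$ converges in Gaussian $L^2$ to $x|x|$ minus its projection on the quadratics. This limit is odd and nonzero, so it equals $\sum_{l\text{ odd}}c_l\mathrm{He}_l/\sqrt{l!}$ with some $c_l\ne0$. By (1),
$$\frac Z{Z_{\rm EP}}-1=\mathbb E_q\big[(f_\epsilon(z_1)-1)(f_\epsilon(z_2)-1)\big]=\epsilon^2\Big(\sum_{l\text{ odd}}c_l^2\rho^l+o(1)\Big)<0.$$
This proves part 1.

**Step 2: Two weakly correlated sites.** Consider a fixed point with $n=2$. Let $\rho$ be the correlation of $q$ and $s_i$ the skewness of $\hat p_i$. By (1), $Z/Z_{\rm EP}$ is the expectation of $q/(q_1q_2)$ under $\hat p_1\otimes\hat p_2$.

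In standardized coordinates, Mehler's formula gives the Taylor series of this ratio in $\rho$ as $\sum_l\rho^l\mathrm{He}_l(z_1)\mathrm{He}_l(z_2)/l!$. For small $|\rho|$, its fourth derivative in $\rho$ is bounded by a polynomial in $z$ times $e^{C|\rho|\|z\|^2}$. The tilted densities have Gaussian tails, and moment matching removes the terms $l=1,2$. Taylor's theorem therefore gives the leading correction of Opper et al. (2013):
$$Z/Z_{\rm EP}=1+\tfrac16s_1s_2\rho^3+O(\rho^4).\tag{9}$$
The remainder is uniform when the cavities range over a compact set of proper Gaussians.

**Step 3: Skewness determines the class.** Let $t=e^U$ be log-concave with support $I$. We claim that if its tilted density has nonnegative skewness for every Gaussian cavity, then $t\in\mathcal C_+$.

The function $U_\epsilon(x)=\log\mathbb E\,t(x+\epsilon\xi)$ is concave by Prékopa's theorem. Its third derivative is $\epsilon^{-6}$ times the third cumulant of the tilted density with cavity $N(x,\epsilon^2)$. So $U_\epsilon'$ is convex.

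As $\epsilon\to0$, $U_\epsilon\to U$ in the interior of $I$, and $U_\epsilon\to-\infty$ outside its closure. By concavity, $U_\epsilon'\to U'$ on the dense set where $U'$ exists. Convex functions that converge on a dense subset of an open interval converge locally uniformly. Hence $U$ is differentiable in the interior of $I$, with $U'$ convex.

Suppose that $I$ has a finite right endpoint. Choose four equally spaced points, the first three in the interior of $I$ and the last beyond that endpoint. The third difference of $U_\epsilon$ at these points tends to $-\infty$, although it is nonnegative. So $I$ is unbounded to the right, which proves the claim.

**Step 4: Proof of part 2.** Suppose that $\mathcal T$ is contained in neither class. By Step 3 and its reflection, there are sites $t_1,t_2\in\mathcal T$ and Gaussian cavities for which $s_1<0<s_2$. Let $q_i$ be the Gaussian with the moments of $\hat p_i$, and let $\tilde t_i$ be proportional to $q_i$ divided by the cavity.

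Let $q$ be the bivariate Gaussian with marginals $q_1,q_2$ and correlation $\rho$, and define $p_0\propto q/(\tilde t_1\tilde t_2)$. At $\rho=0$ this is the product of the cavities. For small $\rho>0$ it is therefore proper, and it is attractive because it has the same off-diagonal precision as $q$. The pair $(\tilde t_1,\tilde t_2)$ is a fixed point for this prior, and (9) gives $Z<Z_{\rm EP}$.

**Step 5: Proof of part 3.** Take $t_1(x)=\Phi(x)$ and $t_2(x)=\Phi(-x)$, with a centered prior of unit variances and correlation $\kappa$. At $\kappa=0$ both cavities are $N(0,1)$ whatever the site parameters, so the EP update is a constant map. The implicit function theorem gives a fixed point that depends continuously on $\kappa$ near zero.

As $\kappa\downarrow0$, its correlation $\rho$ is positive and tends to zero. The product $s_1s_2$ tends to $-s^2$, where $s>0$ is the skewness of the skew-normal density $2\Phi'\Phi$. Again (9) gives $Z<Z_{\rm EP}$. ∎

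## C Proof of Theorem 3

We use the following form of the GHS inequality (Ellis et al., 1976). Let each $V_j$ be even and $C^1$, with superquadratic growth and with $V_j'$ convex on $[0,\infty)$. If $J$ and $b$ are entrywise nonnegative, then all third joint cumulants of the density proportional to $\exp(\frac12z^\top Jz+b^\top z-\sum_jV_j(z_j))$ are nonpositive.

**Lemma 3.** *Let $z_1,\dots,z_n$ be independent with unit variance. Suppose that each is either a uniform sign or a centered Gaussian conditioned on a bounded symmetric interval. Let $B$ be symmetric with nonnegative off-diagonal entries, and let $R\succ0$ have unit diagonal. Then*
$$\log\mathbb E\,e^{z^\top Bz/2}\ge\tfrac12\operatorname{tr}(BR)+\tfrac12\log\det R.$$

*Proof.*

**Step 1: Smoothing.** Approximate the two kinds of laws by densities proportional to $e^{-k(x^2-1)^2}$ and $e^{-\gamma x^2/2-k(x^2-a^2)_+^2}$, rescaled to unit variance. These have quartic tails uniformly in $k\ge1$, so the left side converges as $k\to\infty$. It thus suffices to treat unit-variance densities $e^{U_i}$, where $U_i$ is even and $C^1$, $U_i'$ is concave on $[0,\infty)$, and $-U_i(x)/x^4$ has a finite positive limit.

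**Step 2: Interpolation.** Let $J$ be the off-diagonal part of $B$. For $\theta\in(0,1]$, put
$$g_J(\theta)=\min_{\omega\in\mathbb R^n}\Psi_{J,\theta U}(0,\omega).$$
The objective is finite everywhere because of the quartic decay. It is coercive, by the Gibbs inequality with independent centered Gaussians of variances $1\pm\frac12$. So the minimum is attained, and the minimizing density $p^\theta$ satisfies $\mathbb Ez_i^2=1$. As in Appendix A, increments of $g_J$ are integrals of $\sum_i\mathbb E_{p^\theta}U_i$. The same holds for $g_0$, whose minimizing density is a product of factors $r_i$.

**Step 3: Comparison.** Let $p_i$ be the $i$-th marginal of $p^\theta$ and $\ell=\log(p_i/r_i)$. The function $\ell$ is even, and $\ell'(x)$ is a multiple of $x$ plus $\sum_jJ_{ij}\mathbb E[z_j\mid z_i=x]$. By the GHS inequality, $\ell'$ is concave on $[0,\infty)$. Since $\ell'(0)=0$, the ratio $\ell'(x)/x$ is nonincreasing. Thus $y\mapsto\ell(\sqrt y)$ is concave. For the same reason, $y\mapsto U_i(\sqrt y)$ is concave.

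The laws of $y=z_i^2$ under $p_i$ and $r_i$ have equal means and a log-concave density ratio. Unless they coincide, equal masses and means force at least two sign changes in the difference of their densities. By log-concavity, the signs are then $-,+,-$, with changes at some points $y_1<y_2$. Subtracting from $U_i(\sqrt y)$ the affine function that agrees with it at $y_1$ and $y_2$ leaves a function with the same weak sign pattern. Hence $\mathbb E_{p_i}U_i\ge\mathbb E_{r_i}U_i$, and $g_J-g_0$ is nondecreasing on $(0,1]$.

**Step 4: Endpoints.** The Gibbs inequality with $\pi=N(0,R)$ gives
$$g_J(\theta)\ge\tfrac12\operatorname{tr}(JR)+\tfrac12\log\det R+\tfrac n2\log(2\pi e)-O(\theta).$$
Choosing $\omega_i=1$ gives $g_0(\theta)\le\frac n2\log(2\pi e)+O(\theta)$.

At $\theta=1$ we have $g_0(1)=0$, since the densities $e^{U_i}$ have unit variance and so $\omega=0$ is the minimizer. Choosing $\omega_i=-B_{ii}$ gives $g_J(1)\le\log\mathbb Ee^{z^\top Bz/2}-\frac12\operatorname{tr}B$. Combining these bounds with Step 3 and letting $\theta\to0$ proves the lemma, because $\operatorname{tr}(BR)=\operatorname{tr}B+\operatorname{tr}(JR)$. ∎

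**Proof of Theorem 3.** Part 2 is Lemma 3 for uniform signs with $B=J$.

For part 1, change signs so that the prior is attractive, and consider a fixed point with cavities $N(m_i,1/\gamma_i)$. The definitions of $q$ and of the cavities give
$$(K^{-1}\mu)_i=\nu_i-\tau_i\mu_i=\gamma_i(\mu_i-m_i).$$
The tilted mean $\mu_i$ is an odd function of $m_i$. Its derivative is $\gamma_i$ times the tilted variance, which lies in $(0,1]$ by the Brascamp–Lieb covariance bound. So $\mu_i$ lies between $0$ and $m_i$, and
$$\mu^\top K^{-1}\mu=\sum_i\gamma_i\mu_i(\mu_i-m_i)\le0.$$
It follows that $\mu=0$ and that every $m_i=0$. Each $\hat p_i$ is therefore a centered Gaussian conditioned on a symmetric interval.

Let $R$ be the correlation matrix of $q$, and let the $z_i$ be independent draws from the standardized tilted densities. The matrix $B=I-R^{-1}$ has nonnegative off-diagonal entries, since $q$ has the same off-diagonal precision as the prior. By (1) and Lemma 3,
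$$\frac Z{Z_{\rm EP}}=(\det R)^{-1/2}\,\mathbb E\,e^{z^\top Bz/2}\ \ge\ e^{\operatorname{tr}(R-I)/2}=1.\qquad∎$$
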